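# Rational Learning Can Miss Subgame Perfection in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Lehrer showed that players who follow a Harsanyi–Nash equilibrium of a discounted repeated game, each knowing his own payoffs, eventually play approximately a Nash equilibrium of the realized game. We show that no selection among equilibria can strengthen this conclusion to subgame perfection. For every discount factor and every sufficiently small $p>0$ we construct a two person game, depending on both, with six actions and two types per player. The realized game that has probability $(1-p)^2$ has a unique subgame perfect equilibrium. Yet in **every** Harsanyi–Nash equilibrium its players, with positive probability, end up repeating a strictly dominated action forever. In every sequential equilibrium with the standard beliefs of reputation models, they do so from the first period and with probability one. These properties hold on an open set of payoffs, discount factors and priors.

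## 1. Introduction

Corollary 1 of Kalai and Lehrer (1990) says that uncertainty about an opponent's payoffs wears off. In any Harsanyi–Nash equilibrium, late play almost surely resembles an approximate Nash equilibrium of the game that was actually drawn. The authors note that they obtain Nash equilibrium and not subgame perfection, because a player does not learn the replies to actions he never takes.

It is no surprise that *some* equilibria have an imperfect limit. When there is no uncertainty at all, an imperfect Nash equilibrium is simply played. The substantive question is whether the fault lies in the choice of equilibrium. One might hope that sequential rationality removes it, or at least that every finite game has one equilibrium in which the uncertainty is dealt with and credible play follows. For myopic players, convergence is to equilibria of the stage game (Jordan (1991)), and repeating these is credible.

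We show that both hopes fail at every positive discount factor. In our game each player is *ordinary* with probability $1-p$ and is otherwise *committed* to an action $h$. Two players known to be ordinary have a unique subgame perfect equilibrium, and it never uses $h$. Nevertheless:

(i) in every Harsanyi–Nash equilibrium, two ordinary players have positive probability of eventually playing $(h,h)$ forever; and

(ii) in every sequential equilibrium in which a player who has left $h$ is believed to be ordinary, $(h,h)$ is played in every period.

The game depends on the discount factor and on $p$, which can be taken arbitrarily small. The two statements survive small changes in all of its parameters.

The closest work on the limits of the Kalai–Lehrer theorem is Levy (2015). He constructs a Bayesian equilibrium whose play stays singular to that of every *exact* Nash equilibrium of the realized game. Our result concerns credibility, applies to all equilibria of one game, and persists when approximate perfection is allowed. The persistence of wrong beliefs off the path is the subject of Fudenberg and Levine (1993). Here it cannot be avoided, although there is a common prior.

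The use of committed types to force cooperation comes from Kreps, Milgrom, Roberts and Wilson (1982), who treat a finite horizon. With an infinite horizon, Fudenberg and Levine (1989) bound the payoffs in all equilibria, but such bounds do not restrict the tail of the play. Cripps, Mailath and Samuelson (2004) show that, under their assumptions of imperfect monitoring, reputations for noncredible behavior disappear. It is well known that under perfect monitoring a reputation can last forever in some equilibrium (see Mailath and Samuelson (2013)). Weinstein and Yildiz (2013) show that equilibrium behavior can be made uniquely rationalizable by perturbing belief hierarchies, with approximations in the product topology. We know of no earlier finite-type repeated game with known own payoffs in which every equilibrium has an imperfect tail with positive probability.

The idea of the construction is as follows. Call a player *hidden* as long as he has played only $h$, and *exposed* afterwards. Playing $(h,h)$ forever is worth $1$. Grabbing pays $1+\varepsilon$ at once, and credible play between two exposed players is worth $0$. So the ordinary types cannot sustain $(h,h)$ on their own.

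Now suppose that one player is exposed and the other is hidden. The exposed player dares not use his complete information action, which is ruinous against a committed opponent. He takes a small loss, while his hidden rival collects a large prize. The loss outweighs $\varepsilon$, so nobody wants to be exposed first. The prize makes it unattractive to be exposed at the same time as the opponent.

This explains why pooling is an equilibrium. Most of the work lies in excluding the alternatives. Players might reveal themselves gradually, or cooperate for a while under incredible threats and then drift toward credible play. The payoffs are chosen to close all such routes.

## 2. The Model and Assumptions

### 2.1 The Repeated Game

Each of two players has the six actions $h,g,k,f,c,\ell$ (hide, grab, counter, fall back, crush, last). The stage game is repeated infinitely often with perfect monitoring. Both players use the discount factor $\lambda\in(0,1)$. We evaluate a payoff stream by its discounted sum, omitting the factor $1-\lambda$.

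The types are drawn once and independently, and each player learns his own. With probability $p$ a player is **committed**: his stage payoff is $1$ when he plays $h$ and $0$ otherwise. With probability $1-p$ he is **ordinary** and has the stage payoff $u$ given below.

### 2.2 The Payoffs

Define

$$\kappa=\frac{\lambda(1-\lambda)}{10},\qquad \xi=\frac{\kappa}{100},\qquad x=(1-\lambda)\xi,\qquad B=\frac{2}{1-\lambda},$$

$$M=x^{-3},\qquad G=M^3,\qquad A=G^2,\qquad \varepsilon=\frac{\lambda x}{8G}.$$

Let $m$ be the least integer with $\lambda^mG\le\varepsilon/2$, and put

$$\rho=\frac{\kappa}{2B},\qquad q_n=\frac{x\rho^{\,n}}{4B},\qquad p_0=q_{2m}\,G^{-m-1}.$$

Fix $0<p<p_0$ and let $N=A^2/p$. In checking the estimates below, it helps to note that $x<10^{-3}$, that $1/\lambda$, $1/\kappa$, $1/\rho$ and $B$ are all less than $1/x$, and that $2+\lambda B=B$.

An ordinary player who plays the row $a$ against the column $b$ receives $u(a,b)$:

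| | $h$ | $g$ | $k$ | $f$ | $c$ | $\ell$ |
|---|---|---|---|---|---|---|
| $h$ | $1-\lambda$ | $1-\lambda G$ | $0$ | $-\lambda G$ | $-1$ | $-N$ |
| $g$ | $1+\varepsilon$ | $1+\varepsilon$ | $-M$ | $1+\varepsilon$ | $-M$ | $-N$ |
| $k$ | $-M$ | $M$ | $2\kappa$ | $M$ | $-M$ | $-N$ |
| $f$ | $1-\lambda+\kappa$ | $\kappa$ | $\kappa$ | $-x$ | $-x$ | $-x$ |
| $c$ | $-N$ | $G$ | $G$ | $G$ | $-M$ | $-N$ |
| $\ell$ | $-N$ | $0$ | $0$ | $0$ | $A$ | $0$ |

We denote the incomplete information game by $\Gamma(\lambda,p)$, and the complete information repeated game between two ordinary players by $\Gamma^\circ$.

For a mixed action $y$ we abbreviate $y(g)+y(f)$ to $y(g,f)$, and similarly for other sets of actions. The table gives, for every $y$,

$$u(f,y)\ge -x,\qquad u(f,y)\ge u(h,y)+\kappa, \tag{1}$$

$$u(h,y)\le(1-\lambda)y(h),\qquad u(h,y)\le 1-\lambda G\,y(g,f)-N\,y(\ell). \tag{2}$$

In particular, $h$ is strictly dominated for an ordinary player.

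### 2.3 Behavior Assumptions

A **Harsanyi–Nash equilibrium** assigns a behavior strategy to each type, so that each type best responds to the mixture of the opponent's types. Nothing is required after histories of probability zero.

A **sequential equilibrium with standard beliefs** requires each type's continuation strategy to be optimal after every history, given the following beliefs. An exposed player is believed to be ordinary. The belief about a hidden player is given by Bayes' rule, which always applies because the committed type plays $h$ after every history.

## 3. Statement of the Main Results

**Definition.** An equilibrium **locks** at a history $H$ if two ordinary players reach $H$ with positive probability and, from $H$ on, play $(h,h)$ in every period with probability one.

**Theorem 1.** *Let $0<\lambda<1$ and $0<p<p_0$.*

*(a) Each of the four realized games of $\Gamma(\lambda,p)$ has a unique subgame perfect equilibrium. In $\Gamma^\circ$ it prescribes $(\ell,\ell)$ after every history.*

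*(b) Every Harsanyi–Nash equilibrium of $\Gamma(\lambda,p)$ locks at some history.*

Part (b) covers mixed equilibria and every refinement. Under sequential rationality with standard beliefs, the whole outcome is determined.

**Theorem 2.** *For the same $\lambda$ and $p$, the game $\Gamma(\lambda,p)$ has a sequential equilibrium with standard beliefs. In every such equilibrium, all types play $h$ in every period with probability one.*

Following Kalai and Lehrer, one strategy pair **plays $\delta$-like** another if the probabilities they assign to each finite history differ by at most $\delta$. A pair is **$\delta$-subgame perfect** if it induces a $\delta$-equilibrium after every history.

**Corollary 1.** *There is $\delta>0$, depending on the game, such that the following holds in every Harsanyi–Nash equilibrium of $\Gamma(\lambda,p)$. When both players are ordinary, there is positive probability that, at all sufficiently late dates, the continuation strategies do not play $\delta$-like any $\delta$-subgame perfect equilibrium of $\Gamma^\circ$.*

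Thus the subgame perfect version of the Kalai–Lehrer corollary is false for each equilibrium of this game. The example is not a knife-edge.

**Theorem 3.** *The conclusions of Theorems 1 and 2 and of Corollary 1 hold for all payoff matrices of the four types, all pairs of discount factors, and all priors (independent or not) in a neighborhood of those of $\Gamma(\lambda,p)$.*

## 4. Proof of Theorem 1

Fix a Harsanyi–Nash equilibrium. Let $\beta_i$ be a behavior strategy equivalent to the mixture of player $i$'s two types (Kuhn (1953)). A history $H$ is **on path** if it has positive probability under $(\beta_1,\beta_2)$. At such a history let $y_i=\beta_i(H)$, and let $\pi_i$ be the posterior probability that $i$ is committed.

A committed player attains his maximal payoff only by playing $h$ at every history he reaches. Hence $\pi_i=0$ if $i$ is exposed. If $i$ is hidden, then $p\le\pi_i\le y_i(h)$, and one more $h$ changes $\pi_i$ to $\pi_i/y_i(h)$.

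Let $V_i(H)$ be the highest payoff that an ordinary player $i$ can obtain from $H$ on against the opponent's strategy $\beta_j$. Write $(H,a,b)$ for $H$ followed by the actions $a$ of player 1 and $b$ of player 2. Set

$$Q_1(a)=u(a,y_2)+\lambda\sum_b y_2(b)\,V_1(H,a,b),$$

and define $Q_2$ symmetrically. We say that $i$ **uses** $a$ at $H$ if $\pi_i<1$ and his ordinary type plays $a$ there with positive probability. The optimality conditions are

$$V_i\ge Q_i(a)\ \text{ for all } a,\qquad V_i=Q_i(a)\ \text{ if } i \text{ uses } a. \tag{3}$$

All values are at most $A/(1-\lambda)$. Playing $f$ forever guarantees $-\xi$, so

$$V_i\ge-\xi,\qquad V_i\ge u(a,y_j)-\xi\quad\text{for all } a. \tag{4}$$

Statements made for one player also hold with the players interchanged.

We treat in turn the cases of two, one and no exposed players. The first lemma uses the notation above with both players known to be ordinary.

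**Lemma 1.** *In a Nash equilibrium of $\Gamma^\circ$, all on-path values lie in $[0,1]$. If the equilibrium locks nowhere, then $(\ell,\ell)$ is played at every on-path history, and all on-path values are $0$.*

**Proof.** All histories in this proof are on path. Let $W$ be the supremum of $0$ and of both players' values. If $i$ uses $a$, then

$$u(a,y_j)\ge V_i-\lambda W\ge-\xi-\lambda W. \tag{5}$$

Since $N\ge A^2$, it follows that $c$ is never used against an opponent who plays $\ell$ with probability at least $1/2$.

*Step 1: $W\le M^2$.* Suppose $V_1>G+1+\lambda W$. By (5), player 1 uses only $\ell$, and $y_2(c)>0$. This was just excluded, so $W\le(G+1)/(1-\lambda)$.

Next suppose $V_1>M+1+\lambda W$. Then player 1 uses no actions other than $c$ and $\ell$. If he uses $\ell$, then $y_2(c)>0$, and so $y_1(\ell)<1/2$. In either case $y_1(c)\ge1/2$. Now (4) with $a=\ell$ gives $V_2\ge A/2-\xi>W$, a contradiction. Hence $W\le(M+1)/(1-\lambda)\le M^2$.

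*Step 2: $W\le1$.* Applying (4) with $a=c$ and with $a=\ell$ gives, for each $j$,

$$G\,y_j(g,k,f)\le N\,y_j(h,\ell)+2M^2,\qquad A\,y_j(c)\le N\,y_j(h)+2M^2. \tag{6}$$

If $Ny_j(h,\ell)\le G/2$, the second inequality yields $y_j(c)\le1/G$. Then $y_j(g,k,f)\ge0.9$, which violates the first. Therefore $Ny_j(h,\ell)>G/2$ for both players.

Suppose $Ny_2(\ell)\ge G/4$. Each of $h,g,k$ then pays player 1 at most $M-G/4$, so by (5) he uses none of them. Hence $Ny_1(\ell)>G/2$, and player 2 uses none of them either. Call this an **$\ell$-history**. At such a history both players use $\ell$, and neither uses an action outside $\{f,c,\ell\}$. At every other history both players use $h$.

At an $\ell$-history we have $V_1\le\lambda W$. If player 1 uses $f$, this holds because $f$ pays $-x$. If he does not, (6) gives $y_1(\ell)\ge1/2$, so player 2 does not use $c$, and $\ell$ pays player 1 exactly $0$. At every other history, (2) gives $V_1\le1-\lambda+\lambda W$. Thus $W\le1$, and by (5) every used action has a stage payoff of at least $-2$.

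*Step 3: histories at which both players use $h$.* By (2),

$$y_j(g,f,\ell)\le \frac{3}{\lambda G}+\frac3N\le M^{-2}\qquad(j=1,2). \tag{7}$$

If player 2 uses $c$, then $Ny_1(h)\le G+2$, and (6) gives $y_1(c)\le2/G$. Together with (7), this shows that player 1 uses $k$.

If player 1 uses $k$, then
$$-2\le u(k,y_2)\le M^{-1}+2\kappa-My_2(h,c).$$
So $y_2(k)\ge1-4/M$. In particular player 2 uses $k$, and the same bound holds for $y_1(k)$.

There are therefore two cases.

- At a **$k$-history**, both players play $k$ with probability at least $1-4/M$. Here (4) with $a=f$, together with (2), gives
$$\kappa/2\le V_i\le(1-\lambda)\,4/M+\lambda W. \tag{8}$$
- At an **$h$-history**, neither player uses $k$ or $c$. By (7), $y_j(h)\ge1-M^{-2}$, so nobody uses $\ell$. Then (4) with $a=g$ gives $V_i\ge1+\varepsilon-\xi$.

Let $w$ be the infimum of the values. At an $\ell$-history the used action $\ell$ has a nonnegative stage payoff, so $V_i\ge\lambda w$. Elsewhere $V_i>0$. Hence $w\ge0$, which proves the first assertion. Moreover, values lie in $[1-\xi,1]$ at $h$-histories, and in $[0,\lambda+4/M]$ at all other histories.

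*Step 4: the equilibrium locks at every $h$-history.* At such a history $H$ we have $u(g,y_2)-u(h,y_2)\ge\lambda+\varepsilon$. Continuation values lie in $[0,1]$, so player 1 does not use both $g$ and $h$. Hence he does not use $g$.

If he used $f$, then $V_1$ would be within $3M^{-2}$ of
$$1-\lambda+\kappa+\lambda V_1(H,f,h).$$
If $V_1(H,f,h)\ge1-\xi$, this number is at least $1+\kappa-\xi$. If $V_1(H,f,h)\le\lambda+4/M$, it is at most $1-9\kappa+4/M$. Both are incompatible with $V_1\in[1-\xi,1]$.

So both players play $h$ for sure. It follows that $V_1(H,h,h)\ge1-\xi/\lambda>\lambda+4/M$. The next history is therefore an $h$-history again, and the claim follows by induction.

*Step 5.* Suppose the equilibrium locks nowhere. Then there are no $h$-histories, and (8) and Step 2 give $W\le4/M<\kappa/2$. By (8) there are no $k$-histories either. So $W\le\lambda W$, and all values are $0$. The action $f$ would yield $-x$ and is not used. By (6), both players play $\ell$ with probability at least $1/2$, so $c$ is not used. //

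**Proof of Theorem 1(a).** In a subgame perfect equilibrium of $\Gamma^\circ$, Lemma 1 applies to every subgame, so every continuation value is nonnegative. Playing $(h,h)$ forever is worth $1$, while deviating to $g$ yields at least $1+\varepsilon$. Thus no subgame locks, and $(\ell,\ell)$ is played after every history. Conversely, $(\ell,\ell)$ is a strict equilibrium of the stage game.

In the other three games a committed player plays $h$ after every history, and an ordinary opponent replies with $g$. //

We return to $\Gamma(\lambda,p)$. The next two lemmas assume:

> **(E)** The equilibrium does not lock at any history at which some player is exposed.

At an on-path history where both players are exposed, the continuation is a Nash equilibrium of $\Gamma^\circ$. By (E) and Lemma 1, **both values there are $0$**. Also, **nobody uses $c$ or $\ell$ against a hidden opponent**. Indeed, the stage payoff would be at most $A-Np=A-A^2$, which no continuation can make up.

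**Lemma 2.** *Assume (E). Let $H$ be an on-path history at which player 1 is exposed and player 2 is hidden, and let $q=\pi_2$.*

*(a) $V_1\le B$ and $V_2\ge1-\xi$. If $q<1$, then $V_2\le G$.*

*(b) If $q\le q_{2m}$, then $V_1\le-x/2$ and $V_2=G$.*

**Proof.** Suprema below are taken over histories of the kind described in the lemma.

Let $q<1$. If player 2 uses some $a\ne h$, then $V_2=u(a,y_1)\le G$. If he uses only $h$, then $q$ does not change and his stage payoff is at most $1-\lambda$. Hence the supremum $S$ of $V_2$ over histories with $q<1$ satisfies $S\le\max\{G,\,1-\lambda+\lambda S\}$. So $S\le G$.

Call $H$ **friendly** if player 1 uses $h$.

*Unfriendly histories.* Here $y_1$ is supported on $\{g,k,f\}$, so $u(c,y_1)=G$ and $V_2\ge G-\xi$. Let $q<1$. Using $h$ would give player 2 at most $1-\lambda+\lambda G$, and using any action other than $h$ or $c$ would give at most $M$. So he uses only $c$, and $V_2=G$.

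For every $q\le1$, therefore, $y_2$ puts weight $q$ on $h$ and $1-q$ on $c$. Each action used by player 1 pays at most $2q-x(1-q)$.

At every history, friendly or not, player 1 thus uses an action whose stage payoff is at most $2$. Hence $V_1\le B$ throughout. At an unfriendly history this improves to $V_1\le2q-x(1-q)+\lambda qB$. In particular,

$$V_1\le-x/2\ \text{ and }\ V_2=G\qquad\text{if } H \text{ is unfriendly and } q\le q_0. \tag{9}$$

*Friendly histories.* Put $\eta=y_2(h)$ and $H'=(H,h,h)$. Then

$$V_1=u(h,y_2)+\lambda\eta V_1(H'). \tag{10}$$

By (1) and (4), $V_1\ge u(h,y_2)+\kappa-\xi$. Hence $\eta V_1(H')\ge\kappa/2$, and so

$$V_1(H')>0,\qquad \eta\ge\rho. \tag{11}$$

From (2), (4) and (10) we also get $\lambda G\,y_2(g,f)\le B$. Therefore $u(k,y_2)\le1-M\rho<-B-\xi$, and player 1 does not use $k$. Thus $y_1$ is supported on $\{h,g,f\}$, and (4) with $a=g$ gives

$$V_2\ge1+\varepsilon-\xi. \tag{12}$$

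This proves (a).

Say that a history has **depth $n$** if $q\le q_n$. By (9), part (b) will follow once we show that no friendly history has depth $2m$.

Let $H$ be friendly and of depth $n\ge1$. Since $\eta\ge\rho>q$, player 2 uses $h$. Every on-path successor $(H,a,h)$ has depth $n-1$. By (9) and (11), $H'$ is friendly.

*Step 1.* We claim that at such a history

$$V_2\le1+\lambda^nG-y_1(f)-\lambda\,y_1(g)\big[G-V_2(H,g,h)\big], \tag{13}$$

where the last term is omitted if $y_1(g)=0$. Both subtracted terms are nonnegative by (a).

To prove (13), write $V_2=Q_2(h)$ as an average over player 1's actions. The action $h$ contributes $1-\lambda+\lambda V_2(H')$. This is at most $1+\lambda^nG$, by induction on $n$, starting from $V_2\le G$ at depth $0$. The action $g$ contributes $1-\lambda[G-V_2(H,g,h)]$. The action $f$ contributes at most $-\lambda G+\lambda G=0$. This proves the claim.

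*Step 2.* Let $H$ be friendly and of depth $m+1$, and suppose $\eta<1$. We show that

$$y_2(k,c)=1-\eta\le 2/M,\qquad V_1\le1-\lambda x/4. \tag{14}$$

By (12) and (13),

$$V_2\le1+\varepsilon/2,\qquad y_1(f)\le\xi,\qquad \lambda y_1(g)\big[G-V_2(H,g,h)\big]\le\xi.$$

An action $a\ne h$ used by player 2 satisfies $u(a,y_1)=V_2\in[1-\xi,\,1+\varepsilon/2]$. This excludes $g$, which pays $1+\varepsilon$. It also excludes $f$ and $\ell$, which pay at most $1-\lambda+\kappa$. So $a$ is $k$ or $c$.

Either of these has a positive stage payoff only if $y_1(g,f)>1/2$. Hence $y_1(g)\ge1/3$, and $V_2(H,g,h)\ge G-3\xi/\lambda>2$. The history $(H,g,h)$ has depth $m$, so by (13) it is unfriendly. Since player 1 uses $g$, (9) gives

$$-\xi\le V_1\le(1+\varepsilon-\lambda x/2)\,\eta-M(1-\eta).$$

This implies (14).

*Step 3.* Let $H$ be friendly and of depth $2m$. The first $m$ histories in the sequence $H,H',H'',\dots$ are friendly and have depth $m+1$. At each of them, (10) and the first part of (14), which is trivial when $\eta=1$, give

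$$V_1\ge1-\lambda+\lambda V_1(\text{next history})-2B/M.$$

Iterating, and using (11) at the end, we obtain

$$V_1(H)\ge1-\lambda^m-B^2/M>1-\lambda x/4.$$

By the second part of (14), we must have $\eta=1$ at $H$.

So at every friendly history of depth $2m$, player 2 plays $h$ for sure and $q$ does not change. The histories $H',H'',\dots$ are then all friendly and of depth $2m$, and (10) gives $V_1(H)=1$. Consequently, at depth $2m$, either $V_1=1$ or $V_1\le-x/2$.

If player 1 used $g$ at $H$, his next value would have to be $-\varepsilon/\lambda$. If he used $f$, it would have to be $1-\kappa/\lambda$. Both numbers lie strictly between $-x/2$ and $1$. So he too plays $h$ for sure, at $H$ and at all of $H',H'',\dots$. Since $q<1$, the equilibrium locks at $H$, contrary to (E). //

**Lemma 3.** *Under (E), all types play $h$ in every period with probability one.*

**Proof.** Let $H_t$ consist of $t$ periods of $(h,h)$. It is on path, and we write $\eta_i=y_i(h)$ there. Both $y_1$ and $y_2$ are supported on $\{h,g,k,f\}$.

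If $i$ uses some $a\ne h$, Lemma 2(a) gives

$$V_i\le u(a,y_j)+\lambda\eta_jB. \tag{15}$$

Also, $V_i(H_t)\le G$ whenever $\pi_i<1$. This follows from (15) if $i$ uses an action other than $h$. Otherwise $\pi_i$ is unchanged, and the supremum argument at the start of Lemma 2 applies.

*Step 1: if $\pi_1,\pi_2\le1/G$, then $\eta_1,\eta_2\ge1/G$.* Suppose $\eta_2<1/G$. Against each of $g,k,f$, the action $k$ pays at least $\kappa$ more than either $g$ or $f$ does. So for $a\in\{g,f\}$,

$$u(k,y_2)-u(a,y_2)\ge\kappa-(M+3)/G>\xi+B/G.$$

By (4) and (15), player 1 uses neither $g$ nor $f$. Thus $y_1$ is supported on $\{h,k\}$. Put $\tau=\lambda/(10B)$.

Suppose first that $\eta_1\le\tau$. Player 2 uses an action other than $h$, so (15) gives $V_2\le2\kappa+\eta_1B\le0.3\lambda$. But Lemma 2(a) gives
$$Q_2(h)\ge\lambda(1-\eta_1)(1-\xi)-\xi\ge\lambda/2,$$
a contradiction.

Suppose next that $\eta_1>\tau$. Then $\eta_1>\pi_1$, so player 1 uses $h$. Player 2 does not use $k$, which would yield at most $2\kappa-M\tau+B<-\xi$. So $y_2$ is supported on $\{h,g,f\}$. Since player 1's continuation values after $h$ are at most $G$,
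$$V_1=Q_1(h)\le\eta_2(1+G)+(1-\eta_2)\le3.$$
But $u(k,y_2)=M(1-2\eta_2)\ge M/2$, which contradicts (4).

*Step 2: if $\pi_1,\pi_2\le p_0$ at $H_t$, then nobody leaves $h$ at $H_t$.* By Step 1 and induction, at each of $H_t,\dots,H_{t+m}$ we have $\eta_1,\eta_2\ge1/G$, and the posterior following one more $h$ is at most $q_{2m}$. Lemma 2(b) therefore applies when exactly one player is exposed at such a date. At $H_s$, for $t\le s\le t+m$, it gives

$$V_i\ge Q_i(h)=\eta_j\big[1-\lambda+\lambda V_i(H_{s+1})\big]+y_j(g)+\lambda G\,y_j(k), \tag{16}$$

$$V_i\le u(a,y_j)-\lambda\eta_jx/2\qquad\text{if } i \text{ uses } a\ne h. \tag{17}$$

Suppose $i$ uses $f$ at $H_s$. Then $V_i\le1-\lambda+\kappa$ by (17). On the other hand, (4) with $a=g$ gives $V_i\ge1-(M+1)y_j(k)-\xi$. Hence $y_j(k)\ge\lambda/(2M+2)$, and (16) gives $V_i>1$, a contradiction.

So neither player uses $f$ at these dates, and (16) becomes

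$$V_i(H_s)\ge1-\lambda\eta_j\big[1-V_i(H_{s+1})\big].$$

Iterating gives $V_i(H_t)\ge1-2\lambda^{m+1}\ge1-\varepsilon$.

If $i$ used $g$ at $H_t$, then (17) would give $V_i\le1+\varepsilon-\lambda x/(2G)=1-3\varepsilon$. So neither player uses $g$, and both $y_1$ and $y_2$ are supported on $\{h,k\}$. Using $k$ would then give $V_i\le2\kappa$. Hence both players play $h$ for sure.

The posteriors are thus unchanged at $H_{t+1}$. They equal $p<p_0$ at $H_0$, so the lemma follows by induction on $t$. //

**Proof of Theorem 1(b).** If (E) fails, the equilibrium locks at a history with an exposed player. If (E) holds, it locks at the empty history by Lemma 3. //

## 5. Proofs of the Remaining Results

**Proof of Theorem 2.** A sequential equilibrium with standard beliefs is a Harsanyi–Nash equilibrium. By Lemma 3, its outcome is as claimed provided it satisfies (E).

Once both players are exposed, the continuation is subgame perfect in $\Gamma^\circ$. It is therefore $(\ell,\ell)$ forever, with value $0$. Suppose the equilibrium locked at a history with exactly one exposed player. The hidden ordinary player would receive $1$, whereas $g$ would give him $1+\varepsilon$ followed by $0$. So (E) holds.

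For existence, let the committed types always play $h$, and let the ordinary types play as follows.

- If both players are hidden, play $h$.
- If both are exposed, play $\ell$.
- If only one is exposed, the hidden player plays $c$. The exposed player plays $f$ in the period immediately after his exposure, when his posterior is $p$. He plays $g$ in later periods, when his posterior is $1$.

It suffices to check one-period deviations. When both players are exposed, they repeat a strict equilibrium of the stage game.

A hidden player facing $f$ or $g$ gets $G$ from $c$, at most $1$ from $h$, and at most $M$ from any other action.

An exposed player's action does not affect the continuation. His unique best reply to $h$ is $g$. His unique best reply to the mixture with weight $p$ on $h$ and $1-p$ on $c$ is $f$. His value just after exposure is at most $2p-x(1-p)+\lambda pB\le-x/2$.

Finally, when both players are hidden, $h$ yields $1$, and any deviation yields at most $1+\varepsilon-\lambda x/2<1$. //

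**Proof of Corollary 1.** Suppose there were $\delta_n$-subgame perfect equilibria of $\Gamma^\circ$, with $\delta_n\to0$, each playing $(h,h)$ in the first period with probability at least $1/2$. A subsequence converges at every history. Discounted payoffs are continuous for this convergence, so the limit is subgame perfect. This contradicts Theorem 1(a).

Hence, for some $\delta<1/2$, every $\delta$-subgame perfect equilibrium starts with $(h,h)$ with probability less than $1/2$. After a lock, every continuation starts with $(h,h)$ with probability one. Now apply Theorem 1(b). //

**Proof of Theorem 3.** Change every payoff entry, each discount factor and each prior probability by at most $\zeta$. Below, $O(\zeta)$ denotes an error that is uniform over histories and equilibria.

For small $\zeta$, a committed type still loses by any departure from $h$, whatever the opponent does. Define $\beta_j$ and $\pi_j$ using the conditional prior of the ordinary type of player $i$. This accommodates correlation. The proofs need only that the initial value of $\pi_j$ lies between $p/2$ and $p_0$.

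Values are uniformly bounded. So (3) and (4) hold for the original $u$ and $\lambda$, up to an additive error $O(\zeta)$. The payoffs enter Section 4 only through these conditions, and they do so in two ways.

First, values are bounded by finitely many iterations of (3), or by a contraction with modulus $\lambda$. These bounds continue to hold up to $O(\zeta)$. In particular, the exact values $0$, $1$ and $G$ become $O(\zeta)$, $1+O(\zeta)$ and $G+O(\zeta)$.

Second, actions are excluded, and their probabilities bounded, by inequalities whose positive margins depend only on the constants of Section 2.2. The delicate cases concern the action $g$. The margin is $\varepsilon$ in Step 4 of Lemma 1, $\varepsilon/2$ in Step 2 of Lemma 2, and $2\varepsilon$ in Step 2 of Lemma 3. In Step 3 of Lemma 2, the two excluded continuation values lie strictly inside the gap $(-x/2,1)$. All these exclusions persist for small $\zeta$, and hence so do the conclusions about play.

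The incentive comparisons in the proofs of Theorem 1(a) and Theorem 2 are strict and persist as well. The proof of Corollary 1 is unchanged. //

## 6. Remarks

### 6.1 Is the Limit Still a Nash Equilibrium?

It is, in agreement with Kalai and Lehrer. In $\Gamma^\circ$, the path $(h,h),(h,h),\dots$ is supported by the threat to play, forever after a deviation, $h$ with probability $p$ and $c$ otherwise. A deviator then gets at most $1+\varepsilon-\lambda x/2<1$.

No such punishment is credible between players known to be ordinary. In the equilibrium constructed in Section 5, the residual doubt about types supplies a credible punishment, and that doubt is never resolved.

### 6.2 What Happens for Nearly Myopic Players?

Kalai and Lehrer observe that, for a discount factor near zero, their corollary recovers Jordan's convergence to equilibrium of the stage game. Theorem 1 shows that exact convergence of this kind cannot be guaranteed at any positive discount factor, even by choosing the equilibrium. The action repeated after a lock is strictly dominated.

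This is consistent with approximate convergence in a fixed game as $\lambda\to0$, because our payoffs vary with $\lambda$.

### 6.3 What Is Not Shown?

Theorem 1(b) gives a positive probability of locking, with no numerical lower bound. Probability one is proved only under the standard beliefs of Theorem 2. Sequential equilibria with other beliefs are covered by Theorem 1.

The stakes in the example differ by many orders of magnitude, and we have not tried to reduce them. The construction also uses uncertainty on both sides. We do not know whether a game with one-sided incomplete information can have the property in Corollary 1.
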